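\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\FG}{FG}
\DeclareMathOperator{\dc}{dc}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}

\title{\huge How Many Feel-Good Terms Does\\Thompson Sampling Need?}
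\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-good Thompson sampling (FGTS) tilts its posterior by terms of the form $\max_a f(x_s,a)$. The cumulative variant keeps one such term for every past round. The current-step variant keeps only one, but its guarantee can be vacuous even with three actions. In this paper, we determine the regret achievable with $m$ terms. Let $T$ be the horizon, let $K$ bound the decoupling coefficient, and let $D$ bound the log inverse prior mass near the true reward function. We show that keeping a random subset of at most $m$ terms gives, with high probability, regret of order
\[
\frac{TD}{m\log(1+m_*/m)},\qquad m_*=\sqrt{TD/K},
\]
plus a term linear in the log inverse failure probability. Hence $m_*$ terms recover the best known guarantee of cumulative FGTS, which uses $T$. Two lower bounds, for $K$ actions and $e^D\ge\mathrm{poly}(T)$ functions, match this rate up to constants whenever it is below $T$. The first holds for every prior and every adaptive choice of $m$ terms and their weights. It implies that current-step FGTS has linear worst-case regret under any tuning. The second holds for every algorithm that commits to a model in each round and inspects at most $m$ action sets.
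\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly receives a context, picks an action, and sees the reward of that action alone. Thompson sampling (TS) treats this problem by drawing a reward function from a posterior and following its recommendation. Its frequentist regret can be linear, because a function that underestimates an unplayed action is never contradicted by the data. Feel-good Thompson sampling (FGTS) repairs this by adding \emph{feel-good terms} $\max_{a\in\cA_s}f(x_s,a)$ to the log posterior~\citep{zhang2022feel}.

\citet{li2026high} recently proved high-probability bounds for the two standard variants. Cumulative FGTS has a term for every past round. Its regret is of order $\sqrt{KTD}$, where $K$ bounds a decoupling coefficient that is at most the number of actions, and $D$ measures prior coverage. Current-step FGTS has a single term. In its bound, $K$ is replaced by a sequential coefficient, which can be of order $T$ with three actions.

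The stronger guarantee is thus attached to the more expensive posterior. A likelihood term involves only the action that was played. A feel-good term requires storing a whole action set, and maximizing over it each time the density is evaluated at a new function. Placing the two theorems of \citet{li2026high} side by side leads to the following question:

\begin{center}
\emph{How many feel-good terms must the posterior contain\\to achieve the guarantee of cumulative FGTS?}
\end{center}

The obvious way to save terms is to keep a random subset of size $m$ and increase their weights. The difficulty is that an average over $m$ contexts has an error of order $\sqrt{D/m}$, uniformly over the function class. This suggests regret $T\sqrt{D/m}$, which is also what the existing analysis gives. For constant $K$, that rate would require keeping a constant fraction of all terms.

We show that the likelihood already pays for this sampling error. Suppose that greedy actions are drawn from a distribution $q$ over reward functions, with mean regret $\bar R$. If the optimal values predicted under $q$ are spread out, then the functions in $q$ must also have a large squared error $\ell$ on the actions being played. This gives an \emph{exponential decoupling inequality}: for every $\beta\ge0$,
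\begin{align}
\log\EE_{f\sim q}\exp\Big(\beta\big[\max_af(x,a)-\max_af_*(x,a)\big]\Big)
\le-\beta\bar R+\frac34(e^{4\beta}-1)\sqrt{K\ell}.\label{eq:intro}
\end{align}
The remainder vanishes with $\ell$, whereas Hoeffding's lemma leaves a remainder of order $\beta^2$. A feel-good term can therefore carry a constant weight instead of a weight of order $T^{-1/2}$.

The resulting algorithm, \emph{thinned FGTS}, keeps at most $\lceil m_*\rceil$ terms, where $m_*=\sqrt{TD/K}$. With probability at least $1-\delta$, it satisfies
\begin{align}
\Regret(T)=O\big(\sqrt{KTD}+\sqrt{KT/D}\,\log(4/\delta)\big).\label{eq:headline}
\end{align}
Up to constants, this is the bound that \citet{li2026high} obtain with all $T$ terms. With a budget of $m=m_*/u$ terms, the leading term is multiplied by $u/\log(1+u)$. We prove that this factor is optimal in the worst case, including the logarithm, in two senses. It cannot be improved by choosing the $m$ terms adaptively, even with access to all past and current contexts. It also cannot be improved by any other algorithm that has the same access to the action sets as thinned FGTS.

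\section{Related Work}

\paragraph{Feel-good Thompson sampling.}
\citet{zhang2022feel} introduced cumulative FGTS, the decoupling coefficient, and the analysis through the normalizer of the posterior. The current-step term comes from \citet{dann2021provably}. \citet{li2025variance} named the two variants Type A and Type B, and used time-varying weights in Type B to adapt to the noise level. Biasing a likelihood by the optimal value goes back to \citet{kumar1982new}; see \citet{hung2021reward} for linear bandits.

The closest work is \citet{li2026high}. We adopt its setting, and its idea of applying Markov's inequality to the normalizer multiplied by an exponential of conditional losses. Our upper bound replaces the step in which that analysis uses Hoeffding's lemma and then decouples in expectation. To our knowledge, the number of feel-good terms has not been studied as a resource.

\paragraph{Limits of optimism and of posterior sampling.}
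\citet{zhang2022feel} showed that vanilla TS fails when only the true function knows of a good action. \citet{foster2018practical} and \citet{foster2020beyond} showed that confidence-based methods fail when every context has its own falsely optimistic function. Our first lower bound combines these two ideas. The new part is a family of false functions that defeats every weighting of every set of $m$ contexts at once. SquareCB~\citep{foster2020beyond} attains regret $O(\sqrt{KT\log N})$ for $K$ actions and $N$ functions without optimism. It evaluates all actions in every round, so it lies outside both families considered here.

\paragraph{Learning with limited queries.}
Querying on random rounds and reweighting is the method of label-efficient prediction, where $m$ queries give minimax regret of order $T\sqrt{\log(N)/m}$~\citep{cesa2005minimizing}. In our setting rewards are always observed and only action sets are rationed, and the rate is faster. \citet{kale2014multiarmed} limits the number of experts consulted in each round, and finds regret polynomial in $N$. Like that work, our second lower bound uses independent random advice and a reference measure. Learners that select an expert before seeing its advice were studied by \citet{ito2024minimax} and \citet{cesa2024improved}, without realizability or an inspection budget; \citet{chase2025tight} extended their lower bound to all learners. \citet{kong2021online} subsample the data that define an exploration bonus, assuming bounded eluder dimension. Our upper bound needs no sequential complexity assumption.

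\section{Preliminaries}

\subsection{Contextual Bandits}

We use the setting of \citet{li2026high}. A class $\cF$ of functions $f:\cX\times\cA\to[-1,1]$ contains the unknown reward function $f_*$. In round $t\in[T]=\{1,\ldots,T\}$, the environment chooses a context $x_t\in\cX$ and an action set $\cA_t\subseteq\cA$. This choice may depend on everything that happened in earlier rounds. An action $a_t\in\cA_t$ is played and earns $r_t=f_*(x_t,a_t)+\epsilon_t$. The regret is
\begin{align*}
\Regret(T)=\sum_{t=1}^T\big[V_t(f_*)-f_*(x_t,a_t)\big],\qquad V_t(f)=\max_{a\in\cA_t}f(x_t,a).
\end{align*}
The learners below select $f_t\in\cF$ and play its greedy action. We assume that maxima are attained, with a fixed measurable rule for ties.

\paragraph{Subgaussian noise.}
Let $\cH_t$ be generated by the first $t-1$ rounds and $(x_t,\cA_t)$, and let $\cG_t=\sigma(\cH_t,f_t,a_t)$.
\begin{assumption}\label{ass:noise}
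For all $t\in[T]$ and $v\in\RR$, we have $\log\EE[e^{v\epsilon_t}\mid\cG_t]\le v^2/8$ almost surely.
\end{assumption}

\paragraph{Reward function classes.}
The \emph{linear class} consists of the functions $\langle\theta,\phi(x,a)\rangle$, with $\theta$ and $\phi(x,a)$ in the unit ball of $\RR^d$. The \emph{table class} $\cF^{N,K}=\{f^1,\ldots,f^N\}$ has action sets $\cA_t=\cA=\{0,\ldots,K-1\}$. Its contexts are tables $x\in[-1,1]^{N\times K}$, and $f^i(x,a)=x(i,a)$. Every problem with $N$ functions and $K$ actions is an instance of it.

\subsection{Feel-Good Thompson Sampling with a Budget}

We formalize a budget of $m$ in two ways. The first restricts the form of the posterior.

\begin{definition}\label{def:sampler}
An \emph{$m$-term sampler} has a fixed prior $p_0$ on $\cF$. In round $t$, it sees the entire past and $(x_t,\cA_t)$. It then chooses, possibly at random, real numbers $(\eta_{t,s})_{s<t}$ and $(w_{t,s})_{s\le t}$, with at most $m$ of the $w_{t,s}$ nonzero. It draws $f_t$ from
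\begin{align*}
p_t(f)\propto p_0(f)\exp\bigg(-\sum_{s<t}\eta_{t,s}(r_s-f(x_s,a_s))^2+\sum_{s\le t}w_{t,s}V_s(f)\bigg)
\end{align*}
and plays the greedy action of $f_t$.
\end{definition}

Cumulative (Type-A) FGTS has $w_{t,s}=\lambda\mathbf 1\{s<t\}$, and current-step (Type-B) FGTS has $w_{t,s}=\lambda\mathbf 1\{s=t\}$. The definition also covers sliding windows, a fresh minibatch of terms in each round, and subsets optimized using the data. The second formalization restricts information instead.

\begin{definition}\label{def:inspect}
An \emph{$m$-inspection learner} chooses $f_t\in\cF$ by an arbitrary randomized rule, without seeing $(x_t,\cA_t)$. The greedy action $a_t$ of $f_t$ is played. The learner observes $a_t$, $r_t$, and the predictions $f(x_t,a_t)$ of all $f\in\cF$. It may then \emph{inspect} the round, which reveals $(x_t,\cA_t)$. It never inspects more than $m$ rounds.
\end{definition}

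This models a system that deploys one model per request, always logs the features of the chosen item, and logs the full candidate set only $m$ times.

\paragraph{Thinned FGTS.}
Our algorithm belongs to both families. At the end of round $t$, it draws a fresh coin $B_t\sim\mathrm{Bernoulli}(\kappa)$, and it keeps the feel-good term of that round if $B_t=1$. Once $m$ terms have been kept, all later $B_t$ are set to zero. It samples $f_t$ from
\begin{align}
p_t(f)\propto p_0(f)\exp\bigg(\sum_{s<t}\Big[-\eta(r_s-f(x_s,a_s))^2+\lambda B_sV_s(f)\Big]\bigg).\label{eq:thinned}
\end{align}
As in earlier work, we assume exact sampling.

\section{Main Results}

\subsection{Complexity Measures and the Critical Budget}

We use the Type-A coefficient of \citet{li2026high}, stated here after optimizing its free parameter.

\begin{definition}\label{def:dc}
The decoupling coefficient $\dc$ is the least nonnegative number such that every context $x$ and every distribution $P$ on $\cF\times\cA$ satisfy
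\begin{align*}
\EE_{(f,a)\sim P}[f(x,a)-f_*(x,a)]\le\sqrt{\dc\cdot\EE_{f\sim P}\EE_{a\sim P}\big[(f(x,a)-f_*(x,a))^2\big]},
\end{align*}
where $f$ and $a$ on the right are drawn independently from the marginals.
\end{definition}

Splitting the left side by action and applying Cauchy--Schwarz gives $\dc\le|\cA|$. For the linear class, $\dc\le d$~\citep{zhang2022feel,li2026high}.

Let $\cF_h=\{f\in\cF:\|f-f_*\|_\infty\le h\}$. In the upper bound, $K$ and $D$ are any known numbers with
\begin{align}
K\ge\max\{1,\dc\},\qquad D\ge\max\big\{1,\log(1/p_0(\cF_{1/T}))\big\}.\label{eq:KD}
\end{align}
For the table class, $K$ is the number of actions and $D=\log N$. These values satisfy \eqref{eq:KD} under the uniform prior. For a budget $m\in[T]$, define
\begin{align*}
m_*=\sqrt{TD/K},\qquad u=m_*/m,\qquad W=m\log(1+u).
\end{align*}
All three theorems involve the rate $TD/W$. Since $\log(1+u)\ge u/(1+u)$, we have
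\begin{align}
\frac{TD}{W}=\sqrt{KTD}\cdot\frac{u}{\log(1+u)},\qquad \frac1W\le\frac1m+\frac1{m_*}.\label{eq:rate}
\end{align}
We have not optimized numerical constants.

\subsection{Thinned Feel-Good Exploration}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:noise} and \eqref{eq:KD} hold. For $m\in[T]$, run thinned FGTS with
\begin{align*}
\eta=\frac12,\qquad\kappa=\frac{m}{2T},\qquad\lambda=\frac18\log(1+u).
\end{align*}
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\Regret(T)\le\frac{72\,TD}{W}+\Big(\frac{192\,T}{W}+\frac{28\,T}{m}\Big)\log\frac4\delta.
\end{align*}
\end{theorem}

The tuning does not depend on $\delta$. If $m_*\le T$, then $m=\lceil m_*\rceil$ and \eqref{eq:rate} give \eqref{eq:headline}; otherwise \eqref{eq:headline} is trivial. When a posterior over $N$ functions is maintained explicitly, thinned FGTS maximizes over an action set at most $T+Nm$ times. Types A and B each do so about $NT$ times.

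\paragraph{Implications for linear bandits.}
For the uniform prior on the unit ball and $T\ge2$, we may take $K=d$ and $D=d\log(2T)$~\citep{li2026high}. Then $m_*=\sqrt{T\log(2T)}$ does not depend on the dimension. With $m=\lceil m_*\rceil$,
\begin{align*}
\Regret(T)=O\Big(d\sqrt{T\log(2T)}+\sqrt{T/\log(2T)}\,\log(4/\delta)\Big).
\end{align*}
This matches the Type-A bound of \citet{li2026high}, and it improves on their Type-B bound by a factor of order $\sqrt{\log T}$. The posterior is described by one $d\times d$ matrix, one vector, and $m$ sets of feature vectors.

\subsection{Lower Bound for Adaptively Chosen Terms}

\begin{theorem}\label{thm:terms}
Let $4\le K\le T$, $N\ge T^{200}$, and $m\in[T]$. For every $m$-term sampler on $\cF^{N,K}$, with any prior, there are $f_*\in\cF^{N,K}$ and a fixed sequence of contexts such that, with probability at least $1-1/T$,
\begin{align*}
\Regret(T)\ge\frac1{100}\min\Big\{T,\frac{TD}W\Big\}.
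\end{align*}
This holds for any noise, including $\epsilon_t=0$.
\end{theorem}

\paragraph{Implications for current-step exploration.}
Take $m=1$, $K=4$, and $N=T^{200}$, so that $W\le D$. Then Type B has linear regret for every prior and every data-dependent choice of its weights. On the same class, Type A has regret $O(\sqrt{T\log T})$. The sequential coefficients in the Type-B bounds of \citet{li2025variance} and \citet{li2026high} therefore cannot be replaced by $\dc$, or by the number of actions.

\subsection{Lower Bound for Limited Inspection}

\begin{theorem}\label{thm:inspect}
Let $K\ge2$, $N\ge\max\{T^2,256\}$, and $m\in[T]$, and let the noises be independent $\mathcal N(0,1/4)$ variables. Fix an $m$-inspection learner on $\cF^{N,K}$.
\begin{enumerate}
\item[(a)] For some $f_*$ and some distribution of i.i.d.\ contexts,
\begin{align*}
\EE[\Regret(T)]\ge\frac1{200}\min\Big\{T,\frac{TD}W\Big\}.
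\end{align*}
\item[(b)] Let $m\le T/2$ and $\delta\in(0,1/4)$. For some $f_*$ and some distribution of i.i.d.\ contexts, with probability at least $\delta$,
\begin{align*}
\Regret(T)\ge\Big\lfloor\frac14\min\Big\{T,\frac Tm\log\frac1{4\delta}\Big\}\Big\rfloor.
\end{align*}
\end{enumerate}
\end{theorem}

For $m\le\min\{m_*,T/2\}$, part (b) shows that the confidence term in Theorem~\ref{thm:upper} also has the optimal order. In the same range, part (a) holds with a smaller constant even if the learner may inspect first and then play any action (Remark~\ref{rem:ahead}).

\begin{corollary}\label{cor:minimax}
Let $4\le K\le T$, $N\ge T^{200}$, and $m\in[T]$. Under Assumption~\ref{ass:noise}, the minimax expected regret on $\cF^{N,K}$ is
\begin{align*}
\Theta\Bigg(\min\Bigg\{T,\ \frac{T\log N}{m\log\big(1+m^{-1}\sqrt{T\log(N)/K}\big)}\Bigg\}\Bigg),
\end{align*}
both among $m$-term samplers and among $m$-inspection learners. Thinned FGTS attains it.
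\end{corollary}

By \eqref{eq:rate}, when $K\log N=o(T)$, either family achieves regret $O(\sqrt{KT\log N})$ if and only if $m=\Omega(\sqrt{T\log(N)/K})$. This is a worst-case statement. Particular classes, such as the linear class, admit nearly optimal regret with one term.

\section{Highlights of Proof}

Write $\FG_t(f)=V_t(f)-V_t(f_*)$ and $g_t(f)=f(x_t,a_t)-f_*(x_t,a_t)$. For thinned FGTS, let
\begin{align*}
\bar R_t=\EE[V_t(f_*)-f_*(x_t,a_t)\mid\cH_t],\qquad
\ell_t=\EE\big[\EE_{f\sim p_t}[g_t(f)^2]\mid\cH_t\big].
\end{align*}
These are the conditional regret, and the squared error of an independent posterior draw on the played action.

\subsection{Upper bound: decoupling inside the exponential}

Fix a round and suppress its context. Let $a_f$ be the greedy action of $f$, let $R(f)$ be the regret of $a_f$, and let $e(f)=f(a_f)-f_*(a_f)$. Then $\FG_t(f)=e(f)-R(f)$. The usual analysis takes the mean of this identity and decouples $\EE[e(f)]$.

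We also control the fluctuations of $R(f)$. If $f'$ is an independent draw, then $f$ prefers its own action to $a_{f'}$, and so
\begin{align}
R(f)-R(f')\le e(f)+|f(a_{f'})-f_*(a_{f'})|.\label{eq:swap}
\end{align}
The last term is already decoupled, and its mean is at most $\sqrt{\ell_t}$. It follows that $\FG_t(f)\le-\bar R_t+Y(f)$ for some $Y(f)\in[0,4]$ with mean at most $3\sqrt{K\ell_t}$. This gives \eqref{eq:intro}.

Up to constants, the log normalizer of \eqref{eq:thinned} therefore has drift at most
\begin{align*}
-\kappa\lambda\bar R_t+\kappa(e^{8\lambda}-1)\sqrt{K\ell_t}-\ell_t
\le-\kappa\lambda\bar R_t+K\kappa^2(e^{8\lambda}-1)^2.
\end{align*}
The likelihood contributes $-\ell_t$ in every round, while the feel-good term is present only with probability $\kappa$. This is why the remainder is quadratic in $\kappa$. Hoeffding's lemma would leave $\kappa\lambda^2$, which is linear in $\kappa$. To obtain a tail bound for large $\lambda$ as well, we apply Markov's inequality to a fractional power of the normalizer.

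\subsection{Lower bounds: rare false optimism}

The case of Type B with a uniform prior shows the idea. There are three actions: a safe action with reward $0$, a trap with reward $-1$, and a good action with reward $1$. Every function other than $f_*$ predicts $-1$ for the good action. For each round $t$, there are $T^2$ \emph{decoys} that predict $+1$ for the trap in that round only. We call such a prediction a \emph{spike}. Until the good action is played, the decoys of round $t$ fit the past exactly as well as $f_*$, and they have the same current optimal value. So $f_*$ is drawn with probability at most $T^{-2}$, although there are only $T^3+1$ functions.

For general $m$, we lower the good reward to $\Delta=k/m$. A decoy with spikes on the $k$ most heavily weighted of the $m$ contexts then receives at least the bonus of $f_*$. We place spikes at random with density $\rho<\Delta$. A fraction of roughly $(\rho/\Delta)^k$ of the decoys match the bonus of $f_*$. Playing $T\Delta$ traps reduces this fraction by a further factor of $e^{-O(T\Delta\rho/K)}$. Suitable decoys therefore survive if
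\begin{align*}
m\Delta\log(\Delta/\rho)+T\Delta\rho/K\lesssim\log N.
\end{align*}
The choice $\rho=\Delta/(1+u)^2$ allows $\Delta$ of order $D/W$.

For Theorem~\ref{thm:inspect}, the true function has genuine spikes of density $\Delta$, hidden among false spikes of density $\rho$. Essentially the same two quantities then bound the information about $f_*$ gained from inspections and from rewards.

\section{Conclusion}

We determined, up to constants, how the worst-case regret of FGTS depends on the number of feel-good terms. About $\sqrt{TD/K}$ terms are necessary and sufficient for the guarantee of the cumulative variant. Choosing them at random is optimal at every budget. The same number of inspected action sets is necessary for any learner that commits to a model before each round.

Our hard instances have a large sequential decoupling coefficient. It remains open how the required number of terms decreases when that coefficient is bounded as well.

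\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\iota=\log(4/\delta)>1$. If $m\le14\iota$, the claimed bound exceeds $2T$ and is trivial. Assume that $m>14\iota$.

We analyze the algorithm without the cap, so that the $B_t$ are i.i.d. The two versions coincide when $\sum_tB_t\le m$. This sum has mean $m/2$. By the multiplicative Chernoff bound, it exceeds $m$ with probability at most $e^{-m/6}\le\delta/4$.

Subtract from the exponent in \eqref{eq:thinned} its value at $f_*$. Since $\eta=1/2$, the normalizer becomes
\begin{align*}
Z_t=\EE_{f\sim p_0}\exp\bigg(\sum_{s<t}\Big[\epsilon_sg_s(f)-\frac12g_s(f)^2+\lambda B_s\FG_s(f)\Big]\bigg),\qquad Z_1=1.
\end{align*}
The next lemma is \eqref{eq:intro} in a slightly stronger form. Its proof applies to any distribution in place of $p_t$.

\begin{lemma}[Exponential decoupling]\label{lem:decouple}
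For every $t$ and $\beta\ge0$,
\begin{align*}
\EE_{f\sim p_t}e^{\beta\FG_t(f)}\le e^{-\beta\bar R_t}\Big(1+\frac34(e^{4\beta}-1)\sqrt{K\ell_t}\Big).
\end{align*}
\end{lemma}

It yields the following bound on one update of the normalizer.

\begin{lemma}\label{lem:step}
Let $\alpha=1/(1+2\lambda)$. For every $t$,
\begin{align*}
\EE\big[(Z_{t+1}/Z_t)^\alpha\mid\cH_t\big]\le\exp\Big(\frac\alpha2\big[-\kappa\lambda\bar R_t+K\kappa^2(e^{8\lambda}-1)^2\big]\Big).
\end{align*}
\end{lemma}

Our tuning gives $e^{8\lambda}-1=u$ and $TK\kappa^2u^2=D/4$. Both $Z_t$ and $\bar R_t$ are $\cH_t$-measurable, so iterating Lemma~\ref{lem:step} gives
\begin{align*}
\EE\bigg[Z_{T+1}^\alpha\exp\bigg(\frac{\alpha\kappa\lambda}2\sum_{t=1}^T\bar R_t\bigg)\bigg]\le e^{\alpha D/8}.
\end{align*}
By Markov's inequality, with probability at least $1-\delta/4$,
\begin{align}
\frac{\kappa\lambda}2\sum_{t=1}^T\bar R_t\le-\log Z_{T+1}+\frac D8+(1+2\lambda)\iota.\label{eq:markov}
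\end{align}
We bound the normalizer from below by the prior-mass argument of \citet{li2026high}.

\begin{lemma}\label{lem:Z}
With probability at least $1-\delta/4$, we have $-\log Z_{T+1}\le D+1+\lambda+\iota$.
\end{lemma}

It remains to pass to the realized regret. The regret of each round lies in $[0,2]$, and $e^{v/2}\le1+v$ on this interval. Successive conditioning gives $\EE\exp(\Regret(T)/2-\sum_t\bar R_t)\le1$. Hence, with probability at least $1-\delta/4$,
\begin{align}
\Regret(T)\le2\sum_{t=1}^T\bar R_t+2\iota.\label{eq:realized}
\end{align}

All four events hold with probability at least $1-\delta$. Since $\iota>1$, the right side of \eqref{eq:markov} is then at most $9D/8+3(1+\lambda)\iota$. Substituting into \eqref{eq:realized} and using $\kappa\le1$ gives
\begin{align*}
\Regret(T)\le\frac{4.5D+12\iota}{\kappa\lambda}+\frac{14\iota}{\kappa}.
\end{align*}
The theorem follows from $\kappa\lambda=W/(16T)$ and $\kappa=m/(2T)$.
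\end{proof}

\subsection{Proof of Theorem~\ref{thm:terms}}

\begin{proof}
Let $c=1/50$ and $J=K-2$, and set
\begin{align*}
k=\Big\lfloor\min\Big\{m,\frac{cD}{\log(1+u)}\Big\}\Big\rfloor,\qquad\Delta=\frac km.
\end{align*}
We first check that $k\ge1$. We have $D\ge200\log T>277$, so $\log D\le D/40$. Also $u\le\sqrt{TD}/2$, so $1+u\le\sqrt{TD}$. Therefore $\log(1+u)\le D/400+D/80\le cD$, and $k\ge1$. Rounding thus loses at most a factor of two:
\begin{align}
\frac12\min\Big\{1,\frac{cD}W\Big\}\le\Delta\le\min\Big\{1,\frac{cD}W\Big\}.\label{eq:Delta}
\end{align}

A \emph{pattern} is a vector in $\{0,\ldots,J\}^T$. A pattern $\sigma$ \emph{avoids} a pattern $b$ if there is no $s$ with $\sigma_s=b_s\ne0$. The decoys come from the following lemma.

\begin{lemma}\label{lem:cover}
There is a set $\Sigma$ of at most $(N-1)/T^2$ patterns with the following property. For every $w\in\RR^T$ with at most $m$ nonzero entries, and every pattern $b$ with at most $T\Delta$ nonzero entries, some $\sigma\in\Sigma$ avoids $b$ and satisfies
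\begin{align}
\sum_{s:\,\sigma_s\ne0}w_s\ge\Delta\sum_{s=1}^Tw_s.\label{eq:mask}
\end{align}
\end{lemma}

\emph{The instance.} Let $f_*$ be a function of smallest prior mass. Assign a pattern from $\Sigma$ to each of the other $N-1$ functions, using every pattern at least $T^2$ times. Call the actions $1,\ldots,J$ traps. Define the table $x_s$ as follows.
\begin{itemize}
\item Every row has entry $0$ at action $0$.
\item The row of $f_*$ has entry $\Delta$ at action $K-1$.
\item A row with pattern $\sigma$ has entry $1$ at action $\sigma_s$ if $\sigma_s\ne0$.
\item All other entries are $-1$.
\end{itemize}
Thus $V_s(f_*)=\Delta$. A function $f$ with pattern $\sigma$ has $V_s(f)=\mathbf 1\{\sigma_s\ne0\}$, and its greedy action in round $s$ is $\sigma_s$.

\emph{The true function stays hidden.} Call round $t$ \emph{open} if, before that round, $f_*$ has not been drawn and traps have been played at most $T\Delta$ times. In an open round, put $b=(a_1,\ldots,a_{t-1},0,\ldots,0)$. Let $w$ be the vector $(w_{t,s})_{s\le t}$ padded with zeros, and take $\sigma$ from Lemma~\ref{lem:cover}.

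Since $\sigma$ avoids $b$, every function with this pattern agrees with $f_*$ on all pairs played so far. It therefore has the same likelihood factor. Its feel-good factor is at least that of $f_*$ by \eqref{eq:mask}, and its prior mass is at least that of $f_*$. There are at least $T^2$ such functions, so $p_t(f_*)\le T^{-2}$.

By a union bound, with probability at least $1-1/T$, the sampler does not draw $f_*$ in any open round. Consider this event. If every round is open, then every round has regret at least $\Delta$. Otherwise, traps were played more than $T\Delta$ times before the first round that is not open, and each such play has regret $1+\Delta$. In both cases $\Regret(T)\ge T\Delta$, and \eqref{eq:Delta} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inspect}}

\begin{proof}
Let $J=K-1$. For $v\in[0,1]$, define a distribution $\nu_v$ on rows as follows. The entry at action $0$ is $0$. With probability $v$, one uniformly chosen action in $\{1,\ldots,J\}$ has entry $1$, which we call a spike. All other entries are $-1$.

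Fix $\rho\le\Delta$. Under $\PP_i$, the true function is $f^i$. In each round, row $i$ has law $\nu_\Delta$ and every other row has law $\nu_\rho$, all independently. Under a reference law $\PP_0$, every row has law $\nu_\rho$. The reward under $\PP_0$ is $\mathcal N(0,1/4)$ for action $0$ and $\mathcal N(-1,1/4)$ for every other action.

Let $\tau_i$ be the first round with $f_t=f^i$, or $\infty$ if there is none. At most $T$ functions are selected in a run, so we can fix $i$ with
\begin{align}
\PP_0(\tau_i\le T)\le T/N\le e^{-D/2}.\label{eq:null}
\end{align}

\emph{Part (a).} Let $c=1/50$, and take
\begin{align*}
\Delta=c\min\{1,D/W\},\qquad\rho=\Delta/(1+u)^2,\qquad L=\log(\Delta/\rho).
\end{align*}
Write $\kl(p,q)$ for the Kullback--Leibler divergence between Bernoulli laws.

\begin{lemma}\label{lem:info}
We have
\begin{align*}
\kl\big(\PP_i(\tau_i\le T),\PP_0(\tau_i\le T)\big)\le2m\Delta L+\frac{T\rho\Delta(L+8)}{J}.
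\end{align*}
\end{lemma}

By Lemma~\ref{lem:param} and $J\ge K/2$, the right side is at most $4cD+20c^2D=0.088D$. We now use $\kl(p,q)\ge p\log(1/q)-\log2$, together with \eqref{eq:null} and $D\ge8\log2$. This gives
\begin{align}
\PP_i(\tau_i\le T)\le\frac{0.088D+\log2}{D/2}<\frac12.\label{eq:fano}
\end{align}
The table $x_t$ is independent of $f_t$. Given any choice $f_t\ne f^i$, with probability $\Delta(1-\rho)\ge\Delta/2$, row $i$ has a spike and the selected row has none. The regret of that round is then $1$. Therefore $\EE_i[\Regret(T)]\ge T\Delta/4$, which proves (a).

\emph{Part (b).} Take $\rho=0$ and $\Delta=\frac12\min\{1,m^{-1}\log(1/(4\delta))\}$, and choose $i$ by \eqref{eq:null} for this value of $\rho$. Couple $\PP_0$ and $\PP_i$ by using the same noises and the same internal randomness of the learner. These variables determine the reference run, including its set $I$ of inspected rounds. They are independent of the spikes of row $i$ under $\PP_i$.

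With probability at least $1/2$, the reference run never selects $f^i$. Condition on such a run. Row $i$ has no spike in the rounds of $I$ with probability at least $(1-\Delta)^m\ge e^{-2m\Delta}\ge4\delta$. On this event, induction on $t$ shows that the two runs make the same observations and always play action $0$.

The regret then equals the number of spikes outside $I$, which has conditional law $\Bin(T-|I|,\Delta)$. A $\Bin(n,v)$ variable is at least $\lfloor nv\rfloor$ with probability at least $1/2$~\citep{kaas1980mean}. Since $T-|I|\ge T/2$, we obtain $\PP_i(\Regret(T)\ge\lfloor T\Delta/2\rfloor)\ge\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The lower bounds are Theorems~\ref{thm:terms} and~\ref{thm:inspect}(a). For the upper bound, use the uniform prior and integrate the tail in Theorem~\ref{thm:upper}. This gives $\EE[\Regret(T)]=O(TD/W+T/m)$. The proof of Theorem~\ref{thm:terms} showed that $\log(1+u)\le D$, so $T/m\le TD/W$. Finally, the regret never exceeds $2T$.
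\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:decouple}}

\begin{proof}
Condition on $\cH_t$ and suppress $x_t$. Let $f,f'$ be independent draws from $p_t$, with greedy actions $a_f,a_{f'}$. Put $R(f)=V_t(f_*)-f_*(a_f)$ and $e(f)=f(a_f)-f_*(a_f)$. Then
\begin{align*}
\FG_t(f)=e(f)-R(f),\qquad\bar R_t=\EE[R(f)],\qquad\ell_t=\EE\big[(f(a_{f'})-f_*(a_{f'}))^2\big].
\end{align*}

We first show that
\begin{align}
\EE[e(f)_+]\le\sqrt{K\ell_t}.\label{eq:positive}
\end{align}
Let $A=\{f:e(f)>0\}$. We may assume that $p_t(A)>0$. Apply Definition~\ref{def:dc} to the law of $(f,a_f)$ conditioned on $f\in A$. The left side is $\EE[e(f)_+]/p_t(A)$. The mean squared error on the right is at most $\ell_t/p_t(A)^2$. Multiplying by $p_t(A)$ gives \eqref{eq:positive}.

Next, $f(a_{f'})\le f(a_f)$ implies
\begin{align*}
R(f)-R(f')=f_*(a_{f'})-f_*(a_f)\le\big[f_*(a_{f'})-f(a_{f'})\big]+e(f),
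\end{align*}
which proves \eqref{eq:swap}. By Jensen's inequality, \eqref{eq:swap}, and \eqref{eq:positive},
\begin{align*}
\EE\big[(\bar R_t-R(f'))_+\big]\le\EE\big[(R(f)-R(f'))_+\big]\le\sqrt{K\ell_t}+\sqrt{\ell_t}.
\end{align*}

Define $Y(f)=e(f)_++(\bar R_t-R(f))_+$. Then $0\le Y\le4$ and $\FG_t\le-\bar R_t+Y$. Since $K\ge1$, we also have $\EE[Y]\le3\sqrt{K\ell_t}$. By convexity, $e^{\beta Y}\le1+(e^{4\beta}-1)Y/4$. Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{Z_{t+1}}{Z_t}=\EE_{f\sim p_t}\exp\Big(\epsilon_tg_t(f)-\frac12g_t(f)^2+\lambda B_t\FG_t(f)\Big)\le U^{1/2}\,\Psi^{B_t/2},
\end{align*}
where
\begin{align*}
U=\EE_{f\sim p_t}e^{2\epsilon_tg_t(f)-g_t(f)^2},\qquad\Psi=\EE_{f\sim p_t}e^{2\lambda\FG_t(f)}.
\end{align*}
Here $\Psi$ is $\cH_t$-measurable, and $B_t$ is independent of $(\cH_t,U)$. We can therefore bound the two factors separately.

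For $v\in[0,4]$, convexity gives $e^{-v/2}\le1-v/5$. By Assumption~\ref{ass:noise},
\begin{align*}
\EE[U\mid\cG_t]\le\EE_{f\sim p_t}e^{-g_t(f)^2/2}\le1-\frac15\EE_{f\sim p_t}[g_t(f)^2].
\end{align*}
Averaging over $a_t$ and applying Jensen's inequality gives
\begin{align}
\EE[U^{\alpha/2}\mid\cH_t]\le e^{-\alpha\ell_t/10}.\label{eq:U}
\end{align}

Let $y=\frac34(e^{8\lambda}-1)\sqrt{K\ell_t}$. Note that $\alpha\lambda\bar R_t\le1$, and that $e^{-v}\le1-v/2$ on $[0,1]$. Lemma~\ref{lem:decouple} with $\beta=2\lambda$ gives
\begin{align*}
\Psi^{\alpha/2}\le e^{-\alpha\lambda\bar R_t}\Big(1+\frac{\alpha y}2\Big)\le1+\frac\alpha2(y-\lambda\bar R_t).
\end{align*}
Consequently,
\begin{align}
\EE[\Psi^{\alpha B_t/2}\mid\cH_t]=1+\kappa(\Psi^{\alpha/2}-1)\le\exp\Big(\frac{\alpha\kappa}2(y-\lambda\bar R_t)\Big).\label{eq:Psi}
\end{align}
Multiply \eqref{eq:U} and \eqref{eq:Psi}. Maximizing over $\sqrt{\ell_t}$ shows that $\kappa y-\ell_t/5\le\frac{45}{64}K\kappa^2(e^{8\lambda}-1)^2$, and the lemma follows.
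\end{proof}

\subsection{Proof of Lemma~\ref{lem:Z}}

\begin{proof}
Let $q$ be the prior conditioned on $\cF_{1/T}$, and let $\bar g_t=\EE_{f\sim q}[g_t(f)]$. Every $f\in\cF_{1/T}$ has $|g_t(f)|\le1/T$ and $\FG_t(f)\ge-1/T$. Restricting the integral in $Z_{T+1}$ to $\cF_{1/T}$ and applying Jensen's inequality gives
\begin{align*}
-\log Z_{T+1}\le D+\frac1{2T}+\lambda-\sum_{t=1}^T\epsilon_t\bar g_t.
\end{align*}
Each $\bar g_t$ is $\cG_t$-measurable, so $\EE\exp(-\sum_t\epsilon_t\bar g_t)\le e^{1/(8T)}$ by Assumption~\ref{ass:noise}. By Markov's inequality, $-\sum_t\epsilon_t\bar g_t\le1/(8T)+\iota$ with probability at least $1-\delta/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Let $\rho=\Delta/(1+u)^2$ and $L=\log(\Delta/\rho)$. By \eqref{eq:Delta}, Lemma~\ref{lem:param} applies. Draw a pattern $\sigma$ with independent entries, each equal to $0$ with probability $1-\rho$ and otherwise uniform on $\{1,\ldots,J\}$.

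Fix $w$ and $b$ as in the statement. Let $\pi$ be the probability that $\sigma$ avoids $b$ and satisfies \eqref{eq:mask}. Choose $M\subseteq[T]$ of size $m$ containing the support of $w$, and let $E$ be the support of $b$. Let $S$ be a uniformly random $k$-subset of $M$, and write $w(S)=\sum_{s\in S}w_s$. Restricting to patterns with exactly $k$ nonzero entries in $M$ gives
\begin{align}
\pi\ge\PP\big(\Bin(m,\rho)=k\big)\cdot\Big(1-\frac\rho J\Big)^{|E|}\cdot\EE_S\bigg[\mathbf 1\{w(S)\ge\Delta w(M)\}\Big(1-\frac1J\Big)^{|S\cap E|}\bigg].\label{eq:three}
\end{align}
Below we use $J\ge K/2\ge2$, and $1-v\ge e^{-2v}$ on $[0,1/2]$.

\emph{First factor.} Since $\Delta=k/m$, the value $k$ is a mode of $\Bin(m,\Delta)$. As $\rho\le\Delta$,
\begin{align*}
\PP\big(\Bin(m,\rho)=k\big)\ge\Big(\frac\rho\Delta\Big)^k\PP\big(\Bin(m,\Delta)=k\big)\ge\frac{e^{-m\Delta L}}{m+1}\ge\frac{e^{-2cD}}{2m}.
\end{align*}

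\emph{Second factor.} Since $|E|\le T\Delta$, this factor is at least $e^{-4T\rho\Delta/K}\ge e^{-4c^2D}\ge e^{-cD}$.

\emph{Third factor.} Place $M$ on a cycle in uniformly random order. The $m$ arcs of length $k$, one for each starting position, have average weight $\Delta w(M)$. At least one of them therefore has weight at least $\Delta w(M)$. Each arc is distributed as $S$, so
\begin{align*}
\PP\big(w(S)\ge\Delta w(M)\big)\ge1/m.
\end{align*}
Let $n=|E\cap M|$ and $j=\lceil6n\Delta+\log_2(2m)\rceil$. A fixed $j$-subset of $M$ lies in $S$ with probability at most $\Delta^j$. Hence
\begin{align*}
\PP(|S\cap E|\ge j)\le\binom nj\Delta^j\le\Big(\frac{en\Delta}j\Big)^j\le2^{-j}\le\frac1{2m}.
\end{align*}
The third factor is thus at least
\begin{align*}
\frac1{2m}\Big(1-\frac1J\Big)^{6n\Delta+\log_2(2m)}\ge\frac{e^{-24n\Delta/K}}{4m^2}.
\end{align*}
We claim that $n\Delta/K\le cD/2$. If $u\ge1$, this follows from $n\Delta\le k\le cD/\log2$ and $K\ge4$. If $u<1$, then $\Delta\le4\rho$ and $n\le T\Delta$, so $n\Delta/K\le4T\rho\Delta/K\le4c^2D$. The third factor is therefore at least $e^{-12cD}/(4m^2)$.

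\emph{All pairs $(w,b)$ at once.} Substituting the three bounds into \eqref{eq:three} gives
\begin{align*}
\pi\ge\frac{e^{-15cD}}{8m^3}\ge\frac{N^{-0.3}}{8T^3}.
\end{align*}
Form $\Sigma$ from $\lfloor(N-1)/T^2\rfloor\ge N/(2T^2)$ independent patterns. It fails for a fixed pair $(w,b)$ with probability at most $\exp(-N^{0.7}/(16T^5))\le e^{-2T^2}$.

Condition \eqref{eq:mask} depends on $w$ only through the set
\begin{align*}
\big\{z\in\{0,1\}^T:\langle w,z-\Delta\mathbf 1\rangle\ge0\big\}.
\end{align*}
A class of VC dimension $T$ induces at most $(p+1)^T$ subsets of $p$ points~\citep{sauer1972density}. Homogeneous halfspaces in $\RR^T$ have VC dimension $T$, so there are at most $(2^T+1)^T\le2^{T^2+T}$ such sets. There are at most $T^T$ patterns $b$, because $K\le T$. Since $2^{T^2+T}T^T<e^{2T^2}$ for $T\ge4$, a union bound shows that some $\Sigma$ works for all pairs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

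\begin{proof}
Consider a transcript that contains the internal randomness of the learner. For each round $t\le T$ with $t<\tau_i$, it also contains the following items, in order:
\begin{enumerate}
\item[(i)] all rows of $x_t$ except row $i$;
\item[(ii)] the entry $x_t(i,a_t)$ and the reward $r_t$;
\item[(iii)] row $i$, if the round is inspected.
\end{enumerate}
Item (i) determines $a_t$, because $f_t\ne f^i$. The transcript includes all observations of the learner before $\tau_i$, so it determines whether $\tau_i\le T$. By data processing, it suffices to bound the divergence between its laws under $\PP_i$ and $\PP_0$. We apply the chain rule, and use $\kl(p,q)\le p\log(p/q)$ for $q\le p$.

Item (i) has the same law under both measures. It results in $a_t\ne0$ with conditional probability $\rho$.

If $a_t=0$, item (ii) also has the same law under both measures. Otherwise, the entry equals $1$ with probability $\Delta/J$ under $\PP_i$ and $\rho/J$ under $\PP_0$. Given the entry, the reward laws differ only when it equals $1$. They are then $\mathcal N(1,1/4)$ and $\mathcal N(-1,1/4)$, whose divergence is $8$. Over all rounds, item (ii) contributes at most
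\begin{align*}
T\rho\Big[\kl\Big(\frac\Delta J,\frac\rho J\Big)+\frac{8\Delta}J\Big]\le\frac{T\rho\Delta(L+8)}J.
\end{align*}

For item (iii), the position of a spike among the unrevealed actions is uniform under both measures. Only its presence matters. If $a_t=0$, the contribution is $\kl(\Delta,\rho)\le\Delta L$. If $a_t\ne0$, and either the revealed entry is $1$ or $J=1$, the row is already determined. In the remaining case, the conditional spike probabilities are
\begin{align*}
\Delta'=\frac{\Delta(J-1)}{J-\Delta},\qquad\rho'=\frac{\rho(J-1)}{J-\rho}.
\end{align*}
Here $\rho'\le\Delta'\le\Delta$. Since $\rho\le\Delta\le1/2$, we have $\rho(J-\rho)\le\Delta(J-\Delta)$, and so $\Delta'/\rho'\le(\Delta/\rho)^2$. Each inspection therefore contributes at most $2\Delta L$. There are at most $m$ inspections, which proves the lemma.
\end{proof}

\begin{remark}[Inspecting before acting]\label{rem:ahead}
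Let $m\le\min\{m_*,T/2\}$. Suppose that the learner may also spend an inspection at the start of a round and then play any action. Define $\tau_i$ using only the other rounds.

In such a round, the table contributes at most $\Delta L$ to the divergence and the reward at most $8\Delta$. Since $u\ge1$, we have $L\ge2\log2$, so the sum is at most $7\Delta L$. The total divergence is now at most $14cD+20c^2D=0.288D$. The calculation in \eqref{eq:fano} gives $\PP_i(\tau_i>T)\ge1/6$.

At least $T/2$ rounds are played without an advance inspection. Each of them that precedes $\tau_i$ has conditional regret at least $\Delta/2$. Hence Theorem~\ref{thm:inspect}(a) holds for these learners with $1/1200$ in place of $1/200$.
\end{remark}

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:param}
Let $c>0$ and $0<\Delta\le cD/W$. Put $\rho=\Delta/(1+u)^2$ and $L=2\log(1+u)$. Then
\begin{align*}
m\Delta L\le2cD,\qquad\frac{T\rho\Delta}K\le c^2D,\qquad\frac{T\rho\Delta L}K\le2c^2D.
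\end{align*}
\end{lemma}

\begin{proof}
The first inequality follows from $mL=2W$. Let $v=u/(1+u)$, so that $v\le\min\{1,\log(1+u)\}$. Since $T/K=m^2u^2/D$,
\begin{align*}
\frac{T\rho\Delta}K=\frac{(m\Delta v)^2}D\le c^2D\cdot\frac{v^2}{\log^2(1+u)}.
\end{align*}
The second inequality follows from $v\le\log(1+u)$, and the third from $v^2\le\log(1+u)$.
\end{proof}

\end{document}
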